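# Concentration of ridge-regularized minimizers with non-differentiable losses: the exponent 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ minimize $\frac1n\sum_{i=1}^n h_i(x_i^Ty)+\frac12\|y\|^2$ for Gaussian data of dimension $O(n)$. For smooth losses, Lipschitz functions of $Y$ are known to fluctuate at order $n^{-1/2}$. We ask what happens when the losses are only convex and Lipschitz, and we determine the worst-case exponent. The fluctuations are always $O(n^{-3/8})$, and an explicit hinge loss problem has a coordinate whose fluctuations are at least of order $n^{-3/8}/\sqrt{\log n}$. The rate $n^{-1/2}$ is recovered whenever $\mathbb E\|Y\|$ stays away from zero, which covers the support vector machine. The proofs rest on a leave-one-out formula that needs no derivative of the losses.

## Introduction

Many linear predictors are defined as the solution $Y\in\mathbb R^p$ to
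$$\text{Minimize:}\quad \Psi(y)\equiv\frac1n\sum_{i=1}^n h_i(x_i^Ty)+\frac12\|y\|^2, \tag{1}$$
with convex losses $h_i$. When $p$ is comparable to $n$, the vector $Y$ typically stays far from its mean, while its observations $f(Y)$, for $1$-Lipschitz $f$, are nearly deterministic. The size of their fluctuations is the *observable diameter* of $Y$.

Louart (2020) bounds this diameter by $O(n^{-1/2})$ for concentrated data and losses with three bounded derivatives. In that setting $Y$ depends on the data in a Lipschitz way. For the hinge, absolute and quantile losses, this control is lost. Still, the corner of the absolute loss does not prevent the sample median from fluctuating at order $n^{-1/2}$. We therefore ask: *how large can the observable diameter of $Y$ be when the losses are only convex and Lipschitz?*

Earlier work suggests two answers. The rate $n^{-1/2}$ has been obtained for losses with a Lipschitz derivative (Bellec, 2023; Louart, 2026). The non-Gaussian theories of Yaakoubi et al. (2026) and Zhang et al. (2026) also keep the loss smooth. For nonsmooth problems with Gaussian data, min-max comparison gives tails of the form $e^{-cn\varepsilon^4}$, that is, the rate $n^{-1/4}$ (Loureiro et al., 2021; Celentano et al., 2023). Li and Wei (2024) reach $n^{-1/3}$, up to logarithms, for the risk of the Lasso and of Huber regression. These Gaussian works also identify the limit of $f(Y)$, which we do not attempt. Pintelas (2026) conjectures an anomalous exponent for a different quantity, the leave-one-out error of unpenalized quantile regression.

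We show that for Gaussian data the worst-case exponent is neither $1/2$ nor $1/4$. It is $3/8$.

Several ingredients are borrowed. Passing from optimal values to optimizers is the approach of Chatterjee (2014) and of the min-max literature. The stability bounds are those of Bousquet and Elisseeff (2002). For smooth losses, El Karoui et al. (2013) found that leave-one-out corrections are proportional to the $h_i'(x_i^TY)$, and Louart (2020) gives a quantitative version. Our proof of the nonsmooth version includes an exponential form of the second-order Stein estimate (compare Bellec and Zhang, 2021). The lower bound combines the Gaussian analysis of feasibility thresholds (Stojnic, 2013) with the perturbation method of Chatterjee (2019).

## 1. Main results

### 1.1. Theoretical results

Fix $K\ge1$.

**Assumption 1.** $x_i=\mu_i+w_i$, where the $w_i$ are independent with law $\mathcal N(0,\Sigma)$, $\|\Sigma\|\le K$ and $\operatorname{Tr}\Sigma\le Kn$.

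**Assumption 2.** The $h_i:\mathbb R\to\mathbb R$ are convex and $1$-Lipschitz.

**Assumption 3.** The pairs $(\mu_i,h_i)$ may be random. They are independent of each other and of $(w_1,\dots,w_n)$, and $\mathbb E\exp(\|\mu_i\|^2/K)\le2$.

As in Louart (2020), $Y\propto\mathcal E_q(\sigma)$ means that for every $1$-Lipschitz $f$ and every $s>0$,
$$\mathbb P\big(|f(Y)-\mathbb Ef(Y)|\ge s\big)\le Ce^{-c(s/\sigma)^q}.$$

**Theorem 1.** *Under Assumptions 1–3, with $\theta\equiv\mathbb E\|Y\|$,*
$$Y\propto\mathcal E_q\left(\min\Big(n^{-3/8},\ \frac1{\theta\sqrt n}\Big)\right),$$
*where $C,c,q>0$ depend only on $K$.*

The exponent $3/8$ cannot be improved, even for i.i.d. data, deterministic losses and a linear observation.

**Theorem 2.** *There are numerical constants $\kappa,\nu\in(0,1)$ and $c_0,c>0$ with the following property. Let $d=\lfloor\kappa^2n\rfloor$ and $x_i=(n^{-3/8},w_i)\in\mathbb R^{1+d}$, with independent $w_i\sim\mathcal N(0,I_d)$. Let*
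$$h_i(z)=(\lambda b_i-z)_+,\qquad \lambda=\frac{n^{-1/4}}{\sqrt{\log n}},\qquad b_i=\begin{cases}\nu&i\le n/2,\\-1&i>n/2.\end{cases}$$
*Then, for all large $n$, the first coordinate of $Y$ satisfies*
$$\mathbb P\Big(Y_1\le \frac{c_0n^{-3/8}}{\sqrt{\log n}}\Big)\ge c\qquad\text{and}\qquad\mathbb P\Big(Y_1\ge\frac{2c_0n^{-3/8}}{\sqrt{\log n}}\Big)\ge c .$$

Informally, and ignoring logarithms, the exponent arises as follows. The inequalities $w_i^Tv\ge\lambda b_i$ are at their feasibility threshold, so the optimal value has a corner as a function of a common shift of the margins. The corner moves by $\lambda n^{-1/2}$ between samples, and the ridge term rounds it over a width $\lambda^3$. These two scales meet at $n^{-3/4}$. The weak constant feature converts this into a displacement of $Y_1$ of order $\sqrt{n^{-3/4}}$.

A factor $\sqrt{\log n}$ separates the two theorems. We do not optimize $q$, and we do not treat non-Gaussian $w_i$ or unequal covariances.

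### 1.2. Application to the support vector machine

**Corollary 1.** *If moreover $\mathbb E[\Psi(0)-\Psi(Y)]\ge1/K$, then $Y\propto\mathcal E_q(n^{-1/2})$.*

*Proof.* Let $X\equiv(x_1,\dots,x_n)$. We have $\Psi(0)-\Psi(Y)\le\|X\|\|Y\|/\sqrt n$. By (2) and (3) below, $\|X\|/\sqrt n$ and $\|Y\|$ have bounded moments. Cauchy–Schwarz then gives $1/K\le C\sqrt\theta$, and Theorem 1 applies. ∎

Consider two classes $\mathcal N(\pm m,\Sigma)$ with $\|m\|\le O(1)$. Multiplying each point by its label gives $x_i\sim\mathcal N(m,\Sigma)$, and the support vector machine is (1) with $h_i(z)=(1-z)_+$. Any fixed ridge parameter reduces to this case by rescaling. Since $(1-z)_+\le1-z+z^2$, testing multiples of $\bar x\equiv\frac1n\sum_i x_i$ yields
$$\Psi(0)-\Psi(Y)\ge\frac{\|\bar x\|^2}{4\|X\|^2/n+2}.$$
The observable diameter is therefore $O(n^{-1/2})$ whenever $\mathbb E\|\bar x\|^2=\|m\|^2+\frac1n\operatorname{Tr}\Sigma$ is bounded below.

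Our assumptions also cover Gaussian features whose label depends on a fixed number of projections and on independent noise. One takes for $\mu_i$ the conditional mean of $x_i$ given these projections. Corollary 1 thus applies, for instance, to ridge quantile regression as soon as some predictor beats $0$ by a constant in expected objective.

Section 2 sets the notation. Section 3 reduces Theorem 1 to a leave-one-out estimate, which Section 4 proves. Section 5 proves Theorem 2. The appendix states three classical tools.

## 2. Concentration of measure framework

The constants $C,c>0$ depend only on $K$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathcal B_s$ is the closed centered ball of radius $s$ in $\mathbb R^p$. On $\mathbb R^n$ we use $\langle u,v\rangle\equiv\frac1nu^Tv$ and $|u|_n\equiv\langle u,u\rangle^{1/2}$.

**Definition 1.** Given a random vector $Z$ and a possibly random $\sigma\ge0$, we write $Z\prec\sigma$ if $\|Z\|\le\sigma\,\Xi$ for some $\Xi\ge0$ with $\|\Xi\|_{L^m}\le(Cm)^C$ for all $m\ge1$. The relation holds *on* an event $\mathcal A$ if $Z\mathbb 1_{\mathcal A}\prec\sigma$.

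The condition on $\Xi$ is equivalent to $\mathbb P(\Xi>(Cu)^C)\le2e^{-u}$ for all $u\ge1$. To prove $Y\propto\mathcal E_q(\sigma)$ for some $q$, it is thus enough to prove $f(Y)-\mathbb Ef(Y)\prec\sigma$ for all $1$-Lipschitz $f$.

By the Hölder and Minkowski inequalities, $\prec$ is preserved by sums, by products, and by $L^k$ averages over a deterministic probability measure, for fixed $k$. We call an event *negligible* if its indicator is $\prec n^{-c}$. Taking a power shows that the indicator is then $\prec n^{-1}$.

Write $X=M+W$, where $M$ and $W$ have columns $\mu_i$ and $w_i$. The standard bound $\mathbb E\|W\|\le\sqrt{\operatorname{Tr}\Sigma}+\sqrt{n\|\Sigma\|}$, Gaussian concentration and $\|M\|\le\|M\|_F$ give
$$\|X\|\prec\sqrt n. \tag{2}$$

## 3. Concentration of the solution through a tilted problem

Let $t\ge n^{-1/2}$. A *tilt of size $t$* is a deterministic differentiable $\phi:\mathbb R^p\to\mathbb R$ such that $\|\nabla\phi\|\le1$ and $\nabla\phi$ is $\frac1{2t}$-Lipschitz. For $k\in\{0,1\}$, set
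$$R^k\equiv\tfrac12\|\cdot\|^2+kt\phi,\qquad\Psi^k\equiv\Psi+kt\phi .$$
The regularizer $R^k$ is $\frac12$-strongly convex, and its gradient is $\frac32$-Lipschitz.

Let $Y^k$ minimize $\Psi^k$, so that $Y^0=Y$. Optimality provides a *dual vector* $a^k\in[-1,1]^n$ with
$$a_i^k\in\partial h_i(x_i^TY^k),\qquad V^k\equiv-\tfrac1nXa^k=\nabla R^k(Y^k). \tag{3}$$
If there are several, we take the one of smallest norm. In particular $\|Y\|\le\|X\|/\sqrt n\prec1$.

For $S\subset[n]$, let $\Psi^k_{-S}$ be $\Psi^k$ without the losses indexed by $S$, keeping the factor $\frac1n$, and let $Y^k_{-S}$ be its minimizer. Strong convexity and the optimality conditions give, for $S\subset S'$,
$$\|Y^k_{-S}-Y^k_{-S'}\|\le\frac{2\|X\|}{n}\sqrt{|S'\setminus S|},\qquad\|Y^1_{-S}-Y^0_{-S}\|\le t. \tag{4}$$
Define
$$\rho_i^k\equiv x_i^T(Y^k_{-i}-Y^k),\qquad B_i^k\equiv n\big(\Psi^k_{-i}(Y^k)-\min\Psi^k_{-i}\big),\qquad I\equiv|B^1-B^0|_n .$$
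Since $-a_i^kx_i/n\in\partial\Psi^k_{-i}(Y^k)$,
$$0\le B_i^k\le a_i^k\rho_i^k\le|\rho_i^k|\le2\|x_i\|^2/n. \tag{5}$$
Hence $I\prec1$. The next result uses only (2) and the independence of the samples.

**Proposition 1.** *Let $\iota$ be deterministic. If $I\prec\iota$ for every tilt of size $t$, then every $1$-Lipschitz $f$ satisfies*
$$f(Y)-\mathbb Ef(Y)\prec t+\frac{\iota}{t\sqrt n}.$$

*Proof.* By Theorem A.1, there is a tilt with $|\phi-f|\le2t$. Put $D\equiv\min\Psi^1-\min\Psi^0$. Then $t\phi(Y^1)\le D\le t\phi(Y)$, so (4) gives $|D/t-f(Y)|\le3t$.

Let $D_{-i}$ be the same difference computed without sample $i$. We have
$$n(D-D_{-i})=h_i(x_i^TY^1)-h_i(x_i^TY^0)+B_i^1-B_i^0 .$$
By (2) and (4), this vector has $|\cdot|_n$-norm $\prec t+\iota$. Theorem A.2 gives $D-\mathbb ED\prec(t+\iota)/\sqrt n$. It remains to divide by $t$ and use $n^{-1/2}\le t$. ∎

The trivial choice $\iota=1$, $t=n^{-1/4}$ gives the usual rate $n^{-1/4}$. The improvement comes from the following estimate.

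**Proposition 2.** *Under Assumptions 1 and 2, suppose that the $(\mu_i,h_i)$ are deterministic and $\|M\|_F^2\le Kn$. For every tilt of size $t\in[n^{-1/2},n^{-3/8}]$,*
$$I\prec n^{-1/4}\qquad\text{and}\qquad\|Y\|\,I\prec t .$$

*Proof of Theorem 1.* Assumption 3 gives $\mathbb P(\|M\|_F^2>Kn)\le(2/e)^n$. Since $I\prec1$ and $Y\prec1$, conditioning on the $(\mu_i,h_i)$ shows that both bounds of Proposition 2 hold under Assumptions 1–3.

Proposition 1 with $t=n^{-3/8}$ and $\iota=n^{-1/4}$ gives the rate $n^{-3/8}$. In particular $\|Y\|-\theta\prec n^{-3/8}$. For $t=n^{-1/2}$ we therefore have
$$\theta I\le\|Y\|I+\big|\|Y\|-\theta\big|\,I\prec n^{-1/2}.$$
As $\theta\le C$, Proposition 1 now gives the rate $1/(\theta\sqrt n)$. ∎

## 4. Leave-one-out approach without derivatives

We work in the setting of Proposition 2, with $\theta\equiv\mathbb E\|Y\|\le C$, and we may assume that $n$ is large. We may also assume that $\Sigma$ is invertible and that each $h_i$ has finitely many affine pieces. Indeed, $I$ and $Y$ are continuous in $X$ and in the losses (for locally uniform convergence), and moment bounds pass to the limit by Fatou's lemma.

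### 4.1. First estimates

Let $\omega_i\equiv1+\|\mu_i\|$, so that $|\omega|_n\le C$. We will often use that
$$x_i^Tv\prec\omega_i\|v\|\quad\text{if $v$ is independent of }w_i. \tag{6}$$
Apply (6) to the term $x_i^TY^k_{-i}$ of $\rho_i^k$, and (2) to the vector $X^TY^k$. With (4), this gives for tilts of any size
$$|\rho^1-\rho^0|_n\prec t,\qquad I\le|\rho^0|_n+|\rho^1|_n\prec\|Y\|+t. \tag{7}$$

The rate $n^{-1/4}$ gives $\|Y\|\prec\theta+n^{-1/4}$. If $\theta\le n^{-1/4}$, Proposition 2 follows from (7). **From now on, $\theta>n^{-1/4}$.** Set
$$\varepsilon\equiv\sqrt\theta\,n^{-1/4},\qquad\text{so that}\qquad n^{-3/8}\le\varepsilon\le\theta n^{-1/8}.$$
For tilts of size $\varepsilon$, (7) gives $I\prec\theta$. Proposition 1 yields
$$f(Y)-\mathbb Ef(Y)\prec\varepsilon\quad\text{for every $1$-Lipschitz }f. \tag{8}$$
The event $\mathcal A\equiv\{|\|Y\|-\theta|\le\theta/4\}$ thus has a negligible complement, and it suffices to bound $I$ on $\mathcal A$.

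Fix a tilt of size $t\in[n^{-1/2},n^{-3/8}]$. Since $V^0=Y$ and $\|V^1-V^0\|\le2t$, we have $\|V^k\|\ge\theta/2$ on $\mathcal A$.

### 4.2. Relation between $x_i^TY$ and $x_i^TY_{-i}$

For smooth losses, $\rho^k$ is close to a multiple of $a^k$, and the coefficient is the trace of a resolvent. Here we read the coefficient off the optimality condition (3). Let $U^k\equiv-\frac1nX\rho^k$ and, on $\mathcal A$,
$$\tau_k\equiv\frac{\|U^k\|}{\|V^k\|},\qquad\eta\equiv\frac1{\theta\sqrt n}\le\min\Big(\frac t\theta,\,n^{-1/4}\Big).$$

**Proposition 3.** *On $\mathcal A$, with products of vectors taken entrywise,*
$$|\rho^k-\tau_ka^k|_n\prec\eta,\qquad|2B^k-a^k\rho^k|_n\prec\eta,\qquad\tau_1-\tau_0\prec t/\theta .$$

The proof uses the following lemma, which needs no condition on $\theta$. We drop the index $k$.

**Lemma 1.** *For all $i\ne j$, $\ a_j\rho_i-a_i\rho_j\prec(\omega_i+\omega_j)/\sqrt n$.*

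*Proof.* Let $G(v)$ minimize $y\mapsto\Psi_{-\{i,j\}}(y)+v^Ty/n$. The map $G$ is $\frac2n$-Lipschitz and independent of $(w_i,w_j)$, and $Y=G(a_ix_i+a_jx_j)$. With $\tilde Y\equiv G(a_iw_i+a_jw_j)$,
$$\rho_i=x_i^T(Y_{-i}-G(0))+\mu_i^T(G(0)-Y)+w_i^T(\tilde Y-Y)+w_i^T(G(0)-\tilde Y).$$
By (2), (4) and (6), the first three terms are $\prec(\omega_i+\omega_j)/\sqrt n$. The same holds for $\rho_j$. It remains to bound $(a_jw_i-a_iw_j)^T(G(0)-\tilde Y)$, which we do uniformly over $(a_i,a_j)\in[-1,1]^2$.

Condition on $G$. By mollification we may assume it is smooth. Write $w_i=\Sigma^{1/2}g$ and $w_j=\Sigma^{1/2}g'$ with $g,g'$ standard Gaussian. For $(s,\alpha)\in[0,\sqrt2]\times[0,2\pi]$, put
$$u\equiv g\cos\alpha+g'\sin\alpha,\qquad v\equiv-g\sin\alpha+g'\cos\alpha,$$
$$\Gamma(z)\equiv\Sigma^{1/2}\big(G(0)-G(\Sigma^{1/2}z)\big),\qquad H(s,\alpha)\equiv v^T\Gamma(su).$$
If $(a_i,a_j)=s(\cos\alpha,\sin\alpha)$, the quantity to bound is $-sH(s,\alpha)$.

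For fixed $(s,\alpha)$, the vectors $u$ and $v$ are independent and standard Gaussian. The Jacobian $Q$ of $\Gamma$ at $su$ satisfies $\|Q\|_F\le2K/\sqrt n$. Also $Qu\prec n^{-1/2}$ and $\Gamma(su)\prec n^{-1/2}$, because $\Sigma^{1/2}u\prec\sqrt n$. We compute
$$\partial_sH=v^TQu,\qquad\partial_\alpha H=s\,(v^TQv-\operatorname{Tr}Q)-Z,\qquad Z\equiv u^T\Gamma(su)-s\operatorname{Tr}Q .$$
Given $u$, the terms involving $v$ are centered Gaussian linear and quadratic forms, so they are $\prec n^{-1/2}$.

To bound $Z$, let $\ell=\pm\sqrt n/(8K)$. Then $\|\ell sQ\|_F^2\le\frac18$, so $u\mapsto u+\ell\,\Gamma(su)$ is a diffeomorphism. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I_p+\ell sQ)\,e^{-\ell u^T\Gamma(su)-\ell^2\|\Gamma(su)\|^2/2}\Big]=1 .$$
Since $\log\det(I_p+A)\ge\operatorname{Tr}A-\|A\|_F^2$ when $\|A\|\le\frac12$, we obtain
$$\mathbb E\exp\big(-\ell Z-\ell^2\|\Gamma(su)\|^2/2\big)\le e^{1/8}.$$
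This holds for both signs of $\ell$, and $\ell^2\|\Gamma(su)\|^2\prec1$. Hence $Z\prec n^{-1/2}$.

We have shown $\nabla H(s,\alpha)\prec n^{-1/2}$, with uniform constants. As $H(0,\cdot)=0$, Morrey's inequality on the rectangle gives $\sup|H|\le C(\int\|\nabla H\|^4)^{1/4}\prec n^{-1/2}$. ∎

*Proof of Proposition 3.* Averaging Lemma 1 over $j$ gives $|\rho_ia-a_i\rho|_n\prec\omega_i/\sqrt n$. Multiplying by $-X/n$,
$$\rho_iV-a_iU\prec\omega_i/\sqrt n. \tag{9}$$
By (5), $a_i\rho_i\ge0$. Therefore $\|V\|\,|\rho_i-\tau a_i|=\big|\|\rho_iV\|-\|a_iU\|\big|$, and the first estimate follows.

For $\alpha\in[-1,1]$, replace $h_i$ by the linear loss $z\mapsto\alpha z$, and mark the resulting objects with $(\alpha)$. The two problems coincide once sample $i$ is removed. By (4), $Y(\alpha)-Y$ and all the $Y_{-j}(\alpha)-Y_{-j}$ are $\prec n^{-1/2}$. As in (7), it follows that $|\rho(\alpha)-\rho|_n\prec n^{-1/2}$, so $U(\alpha)-U\prec n^{-1/2}$. Moreover $V(\alpha)-V\prec n^{-1/2}$, since $\nabla R$ is Lipschitz. Applying (9) to the modified problem and using $\rho_i(\alpha)\prec1$, we get
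$$\rho_i(\alpha)V-\alpha U\prec\omega_i/\sqrt n. \tag{10}$$

The function $\alpha\mapsto\min_y[n\Psi_{-i}(y)+\alpha x_i^Ty]$ has derivative $x_i^TY_{-i}-\rho_i(\alpha)$, and $Y(a_i)=Y$. Integrating from $0$ to $a_i$ gives
$$B_i=a_i\rho_i-\int_0^{a_i}\rho_i(\alpha)\,d\alpha .$$
Integrate (10), bounding the error by its integral over $[-1,1]$, and use (9) again. This yields $(2B_i-a_i\rho_i)V\prec\omega_i/\sqrt n$, which gives the second estimate.

Finally, (7) gives $U^0\prec\theta$ and $U^1-U^0\prec t$. Together with $\|V^1-V^0\|\le2t$ and $\|V^k\|\ge\theta/2$, this gives the third. ∎

Let $\beta^-\le\beta^+$ be the two numbers $|a^0|_n$ and $|a^1|_n$, and set
$$J\equiv\beta^-|\tau_1-\tau_0|,\qquad r\equiv|\rho^0|_n\prec\theta,\qquad\Delta\equiv1-\beta^-/\beta^+ ,$$
with $\Delta=0$ if $\beta^+=0$. In the identity
$$a^1\rho^1-a^0\rho^0=(a^0+a^1)(\rho^1-\rho^0)+(a^1\rho^0-a^0\rho^1),$$
the last bracket differs from $(\tau_0-\tau_1)a^0a^1$ by a vector of $|\cdot|_n$-norm $\prec\eta$. Hence, on $\mathcal A$,
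$$I\prec t+\eta+J,\qquad J\prec\beta^-t/\theta. \tag{11}$$
This gives $I\prec t/\theta$, which proves the second bound of Proposition 2.

It remains to prove $J\prec n^{-1/4}$ on $\mathcal A$. By Proposition 3 and (7), $\tau_k|a^k|_n-r\prec n^{-1/4}$ for both values of $k$. Therefore, on $\mathcal A$,
$$J\prec r\Delta+n^{-1/4}. \tag{12}$$

### 4.3. The generalization gap

Introduce
$$\bar\Psi(y)\equiv\mathbb E\Psi(y),\qquad\Phi\equiv\min\Psi,\qquad\bar\Phi\equiv\mathbb E\Phi,\qquad\gamma\equiv\mathbb E\bar\Psi(Y)-\bar\Phi .$$
Then
$$\Phi-\bar\Phi\prec\varepsilon^2,\qquad\bar\Psi(Y)-\bar\Phi-\gamma\prec\varepsilon. \tag{13}$$
For the first bound, $\min_{\mathcal B_{2\theta}}\Psi$ is a $C\theta/\sqrt n$-Lipschitz function of $\Sigma^{-1/2}W$. It equals $\Phi$ on $\mathcal A$ and differs from it by $\prec1$ elsewhere. The second bound follows from (8), because $\bar\Psi-\frac12\|\cdot\|^2$ is $C$-Lipschitz and $\|Y\|^2-\theta^2\prec\varepsilon$.

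**Lemma 2.** $\ r\beta^-\prec\gamma_++\varepsilon$.

*Proof.* Take $k=0$. By Lagrange's identity and Lemma 1,
$$r^2|a|_n^2-\langle a,\rho\rangle^2=\frac1{2n^2}\sum_{i,j}(a_j\rho_i-a_i\rho_j)^2\prec\frac1n .$$
By convexity,
$$0\le\langle a,\rho\rangle\le\frac1n\sum_i\big(h_i(x_i^TY_{-i})-h_i(x_i^TY)\big).$$
Put $\bar h_i(y)\equiv\mathbb Eh_i(x_i^Ty)$. In view of (13), it is enough to show that
$$\frac1n\sum_i\big(h_i(x_i^TY_{-i})-\bar h_i(Y)\big)\prec\varepsilon .$$
Split $[n]$ into blocks of sizes between $\ell\equiv\lceil\theta\sqrt n\rceil$ and $2\ell$. For $i$ in a block $S$, replacing both $Y_{-i}$ and $Y$ by $Y_{-S}$ changes the $i$-th term by $\prec\omega_i\sqrt{\ell/n}$, by (4) and (6). Given $Y_{-S}$, the new terms of the block are centered, and Gaussian concentration bounds their average by $\prec\|Y_{-S}\|/\sqrt\ell\prec\theta/\sqrt\ell$. Both $\sqrt{\ell/n}$ and $\theta/\sqrt\ell$ are $O(\varepsilon)$. ∎

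### 4.4. Concentration of the norm of the dual vector

**Lemma 3.** *There is a constant $A$, depending only on $K$, such that $\gamma\ge A\varepsilon$ implies*
$$\theta\Delta\prec\varepsilon\big(1+\sqrt{\beta^-/\gamma}\big).$$

*Proof.* Let $h_i^*$ be the convex conjugate of $h_i$ and $H^*(a)\equiv\frac1n\sum_ih_i^*(a_i)$. This function is continuous on its domain $\mathcal D\subset[-1,1]^n$, which is compact and convex. We have $\Psi(y)=\max_{\mathcal D}\mathcal L(y,\cdot)$, where
$$\mathcal L(y,a)\equiv\langle a,X^Ty\rangle-H^*(a)+\tfrac12\|y\|^2 .$$
For independent standard Gaussian vectors $g\in\mathbb R^p$ and $\xi\in\mathbb R^n$, set $\zeta(y)\equiv M^Ty+\|\Sigma^{1/2}y\|\xi$ and
$$L(y,a)\equiv\langle a,\zeta(y)\rangle-|a|_n\frac{g^T\Sigma^{1/2}y}{\sqrt n}-H^*(a)+\tfrac12\|y\|^2,\qquad\psi(y)\equiv\max_{\mathcal D}L(y,\cdot).$$

On $\mathcal B_{4\theta}\times\mathcal D$, $L$ is $C\varepsilon^2$-Lipschitz in $(g,\xi)$. Theorem A.3 and Gaussian concentration give two rules, for compact $S\subset\mathcal B_{4\theta}$, compact $T\subset\mathcal D$ and $u\ge1$:

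- **(i)** If $\min_S\max_T\mathcal L\le s$ with probability at least $e^{-u}$, then $\min_S\max_TL\le s+Cu\varepsilon^2$ with probability at least $0.95$.
- **(ii)** If $\max_T\min_S\mathcal L\ge s$ with probability at least $e^{-u}$, then $\max_T\min_SL\ge s-Cu\varepsilon^2$ with probability at least $0.95$.

*Step 1: the auxiliary minimizer.* Let $y_*$ minimize $\psi$ on $\mathcal B_{2\theta}$. Set $\theta_*\equiv\|y_*\|$, $\zeta_*\equiv\zeta(y_*)$ and $r_*\equiv g^T\Sigma^{1/2}y_*/\sqrt n$. We claim that, with probability at least $0.75$,
$$\psi(y_*)\le\bar\Phi+C\varepsilon^2,\qquad|\zeta_*|_n\le C\theta,\qquad\theta_*\ge\theta/2,\qquad r_*\ge\gamma/4. \tag{14}$$
In this step, $C$ and $c$ do not depend on $A$.

By (13), with probability at least $\frac12$, the event $\mathcal A$ holds, $|\Phi-\bar\Phi|\le C\varepsilon^2$ and $\bar\Psi(Y)\ge\bar\Phi+\gamma-C\varepsilon$. Rule (i) gives the first inequality of (14). The second holds as soon as $|\xi|_n\le2$.

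On the same event, for $A$ and then $n$ large, $Y$ is at distance at least $cA\varepsilon$ from both convex sets
$$S_1\equiv\mathcal B_{\theta/2},\qquad S_2\equiv\{y\in\mathcal B_{2\theta}:\bar\Psi(y)\le\bar\Phi+\gamma/2\}.$$
(If $S_2$ is empty, it can be ignored.) Strong convexity and the minimax theorem give
$$\max_{\mathcal D}\min_{S_j}\mathcal L=\min_{S_j}\Psi\ge\bar\Phi+(cA^2-C)\varepsilon^2 .$$
By rule (ii) and $\max\min\le\min\max$, the value $\min_{S_j}\psi$ obeys a bound of the same form with probability at least $0.95$. For $A$ large, this forces $y_*\notin S_1\cup S_2$. In particular the third inequality holds.

Let $\varsigma$ be a vector of independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\mathcal B_{2\theta}}\Big|\frac1n\sum_i\big(h_i(\zeta_i(y))-\bar h_i(y)\big)\Big|\le4\,\mathbb E\sup_{\mathcal B_{2\theta}}|\langle\varsigma,\zeta(y)\rangle|\le C\varepsilon^2 .$$
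Since $|a|_n\le1$ on $\mathcal D$, it follows that $\psi(y_*)\ge\bar\Psi(y_*)-(r_*)_+-C\varepsilon^2$ with probability at least $0.95$. As $y_*\notin S_2$, we get $(r_*)_+\ge\gamma/2-C\varepsilon^2\ge\gamma/4$. We have used five events of probability at least $0.95$, so (14) is proved.

*Step 2: two nearly optimal dual vectors.* The function $\mathcal L(\cdot,a^k)$ is quadratic with Hessian $I_p$. By (3), its value at $Y^k$ is $\Psi(Y^k)\ge\Phi$, and its gradient there has norm at most $t$. Thus
$$\min_y\mathcal L(y,a^k)\ge\Phi-\varepsilon^2\qquad(k=0,1). \tag{15}$$
Fix $u\ge1$ and define
$$b\equiv\inf\{s:\mathbb P(\beta^-\le s)\ge e^{-u}\},\qquad b'\equiv\sup\{s:\mathbb P(\beta^+\ge s)\ge e^{-u}\}.$$
Then $b\le\beta^-\le\beta^+\le b'$ with probability at least $1-2e^{-u}$. It therefore suffices to prove, for some $\delta=(Cu)^C\varepsilon^2$, the deterministic inequality
$$\theta\,(b'-b)\le Cb'\sqrt\delta\,\big(1+\sqrt{b/\gamma}\big). \tag{16}$$

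By (13), $\Phi\ge\bar\Phi-(Cu)^C\varepsilon^2$ outside an event of probability $\frac12e^{-u}$. Using (15), we can apply rule (ii) with $S=\mathcal B_{4\theta}$ to both $T=\mathcal D\cap\{|a|_n\le b\}$ and $T=\mathcal D\cap\{|a|_n\ge b'\}$. Hence there is a realization of $(g,\xi)$ satisfying (14), and there are $a,a'\in\mathcal D$ with $|a|_n\le b\le b'\le|a'|_n$, such that
$$\min_{\mathcal B_{4\theta}}L(\cdot,a)\ge\bar\Phi-\delta,\qquad\min_{\mathcal B_{4\theta}}L(\cdot,a')\ge\bar\Phi-\delta,\qquad\psi(y_*)\le\bar\Phi+\delta. \tag{17}$$

*Step 3: their norms are close.* We may assume $\sqrt\delta\le\theta/8$, since (16) is otherwise trivial. Let $\Lambda(a)\equiv\langle a,\zeta_*\rangle-r_*|a|_n$. For $|s|\le1$,
$$L((1+s)y_*,a)=L(y_*,a)+s\big(\Lambda(a)+\theta_*^2\big)+s^2\theta_*^2/2 .$$
Taking $s=\pm\sqrt\delta/\theta_*$ in (17), we find
$$|\Lambda(a)+\theta_*^2|\le3\theta_*\sqrt\delta,\qquad|\Lambda(a')+\theta_*^2|\le3\theta_*\sqrt\delta. \tag{18}$$
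In particular $a$ and $a'$ are nonzero. Put $\hat a\equiv a/|a|_n$ and $\hat a'\equiv a'/|a'|_n$.

The function $L(y_*,\cdot)+r_*|\cdot|_n$ is concave. Evaluating it at $(a+a')/2$ and using (17) gives
$$\frac{4\delta}{r_*}\ge|a|_n+|a'|_n-|a+a'|_n=\frac{|a|_n|a'|_n\,|\hat a-\hat a'|_n^2}{|a|_n+|a'|_n+|a+a'|_n}\ge\frac{|a|_n}4|\hat a-\hat a'|_n^2 .$$
Hence $|a|_n|\hat a-\hat a'|_n\le8\sqrt{b\delta/\gamma}$. On the other hand,
$$\Lambda(a)-\frac{|a|_n}{|a'|_n}\Lambda(a')=|a|_n\langle\hat a-\hat a',\zeta_*\rangle .$$
With (14) and (18), this gives
$$\theta_*^2\Big(1-\frac{|a|_n}{|a'|_n}\Big)\le6\theta_*\sqrt\delta+C\theta\sqrt{b\delta/\gamma},$$
which implies (16). ∎

*End of the proof of Proposition 2.* We work on $\mathcal A$. If $\gamma\ge A\varepsilon$, Lemma 2 gives $r\beta^-/\gamma\prec1$. With Lemma 3 and $r\prec\theta\le C$,
$$r\Delta\prec\frac\varepsilon\theta\Big(r+\sqrt r\sqrt{r\beta^-/\gamma}\Big)\prec\frac\varepsilon{\sqrt\theta}=n^{-1/4}.$$
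Then (12) gives $J\prec n^{-1/4}$.

If $\gamma<A\varepsilon$, Lemma 2 gives $r\beta^-\prec\varepsilon$. Multiply (12) by $J$, and use (11), $\Delta\le1$ and $t\le\varepsilon$:
$$J^2\prec\frac{r\beta^-t}\theta+n^{-1/4}J\prec n^{-1/2}+n^{-1/4}J .$$
Again $J\prec n^{-1/4}$. In both cases, (11) gives $I\prec n^{-1/4}$. ∎

## 5. A hinge loss problem at its feasibility threshold

Constants are now numerical, and "$n$ large" may depend on the fixed parameters $s$ and $\delta$.

### 5.1. Reduction to one variable

Let $Z\sim\mathcal N(0,1)$. By continuity, there is $\nu\in(0,1)$ with $\nu\,\mathbb E(\nu+Z)_+=\mathbb E(Z-1)_+$. Let $b_0$ be uniform on $\{\nu,-1\}$ and independent of $Z$, and set
$$N(\sigma)\equiv\big(\mathbb E(b_0+\sigma Z)_+^2\big)^{1/2},\qquad\kappa\equiv N(1).$$
The choice of $\nu$ says exactly that $N'(1)=N(1)$. The function $N$ is convex, and the strict Cauchy–Schwarz inequality gives
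$$N(1)N''(1)=\mathbb E[Z^2\mathbb 1_{b_0+Z>0}]-N'(1)^2>0.$$
Consequently $\kappa<1$ and
$$N(\sigma)-\kappa\sigma\ge c(\sigma-1)^2\qquad(0\le\sigma\le2). \tag{19}$$

For $W=(w_1,\dots,w_n)\in\mathbb R^{d\times n}$, define
$$F_W(s,v)\equiv\frac1n\sum_i\Big(b_i-\frac s{\sqrt n}-w_i^Tv\Big)_++\frac\lambda2(\|v\|^2-1),\qquad P_W(s)\equiv\sqrt{n\log n}\,\min_vF_W(s,v).$$
Substituting $y=(sn^{-3/8}/\sqrt{\log n},\ \lambda v)$ in (1) shows that
$$Y_1=\frac{n^{-3/8}}{\sqrt{\log n}}\,\hat s(W),\qquad\hat s(W)\equiv\operatorname*{argmin}_s\Big[P_W(s)+\frac{s^2}2\Big].$$
The function $P_W$ is convex and nonincreasing. Hence $\hat s\ge0$ and $-\hat s\in\partial P_W(\hat s)$.

We will use one localization remark. The inequality $F_W(s,v)\le\lambda$ forces $\|v\|\le2$ and an average loss of at most $2\lambda$. Moreover, $F_W$ is $n^{-1/2}$-Lipschitz in $s$, and $n^{-1/2}=o(\lambda)$. So if $P_W\le0$ at some fixed point, then at every fixed $s$, for $n$ large, the minimizer satisfies $F_W(s,v)\le\lambda$.

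**Lemma 4.** *There are $s_0,c,C>0$ such that, for each fixed $s\ge s_0$ and $n$ large, with probability at least $0.9$,*
$$-C\sqrt s\le P_W(s)\le0\qquad\text{and}\qquad P_W(-s)\ge cs .$$

*Proof.* By the remark, it suffices to prove these bounds with $v$ restricted to $\|v\|\le2$. Write the average loss as a maximum over $a\in[0,1]^n$. By Theorem A.3 and the minimax theorem, each tail probability of the restricted value is at most twice the corresponding one for
$$\tilde P(s)\equiv\sqrt{n\log n}\min_{0\le\sigma\le2}\Big[\max_{a\in[0,1]^n}\Big(\langle a,\zeta\rangle-\sigma|a|_n\frac{\|g\|}{\sqrt n}\Big)+\frac\lambda2(\sigma^2-1)\Big].$$
Here $\zeta_i\equiv b_i-s/\sqrt n+\sigma\xi_i$, and $g\in\mathbb R^d$, $\xi\in\mathbb R^n$ are standard Gaussian.

Put $\chi(\sigma,s)\equiv|\zeta_+|_n-\sigma\|g\|/\sqrt n$, and let $e\in\mathbb R^n$ be the indicator of $\{i\le n/2\}$. For $n$ large, with probability at least $0.99$, the following hold for all $\sigma\in[0,2]$ and all shifts in $[-s,s]$:
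$$\|\zeta\|_\infty\le C\sqrt{\log n},\qquad|\zeta|_n\le C,\qquad\langle e,\zeta\rangle\ge\frac\nu4,\qquad|\chi(\sigma,0)-N(\sigma)+\kappa\sigma|\le\frac C{\sqrt n}.$$
The first three are standard Gaussian estimates. For the last, the function $\sigma\mapsto|(b+\sigma\xi)_+|_n^2-N(\sigma)^2$ is $O(1/n)$ at $0$, and its derivative has $L^2$ norm $O(n^{-1/2})$ at each $\sigma$. One integrates, and uses $N\ge\nu/\sqrt2$ and $\mathbb E|\|g\|-\kappa\sqrt n|\le C$.

On this event, the inner maximum lies between $c\chi_+/\sqrt{\log n}$ and $\chi_+$. The upper bound is Cauchy–Schwarz, and the lower bound comes from $a=0$ and $a=\zeta_+/\|\zeta_+\|_\infty$. Furthermore,
$$\sqrt n\,\partial_s\chi=-\langle\zeta_+,\mathbf 1\rangle/|\zeta_+|_n\in[-1,-c].$$
Taking $\sigma=1$ gives $\tilde P(s)\le0$ for $s\ge s_0$. With $u\equiv n^{1/4}|\sigma-1|$, inequality (19) and $\frac12(\sigma^2-1)\ge\sigma-1$ give
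$$\tilde P(s)\ge\min_{u\ge0}\big[c(cu^2-s-C)_+-u\big]\ge-C'\sqrt s,$$
$$\tilde P(-s)\ge\min_{u\ge0}\big[c(cu^2+cs-C)_+-u\big]\ge c's,$$
for $s_0$ large enough. Each of the three bounds on the restricted value thus fails with probability at most $0.02$. ∎

### 5.2. Moving the threshold

*Proof of Theorem 2.* For fixed $\delta\in\mathbb R$, define $W_\delta$ by
$$W_\delta^T\equiv T_\delta W^T,\qquad T_\delta\equiv I_n+\delta n^{-3/2}\,\mathbf 1e^T .$$
With $m(v)\equiv\langle e,W^Tv\rangle$, we have
$$F_{W_\delta}(s,v)=F_W(s+\delta m(v),v). \tag{20}$$

Suppose that $\|W\|\le3\sqrt n$, which has probability $1-o(1)$, and that $P_W\le0$ at some fixed point. If the quantity (20) is at most $\lambda$, then $\|v\|\le2$, so $|m(v)|\le6$. Summing the losses over $i\le n/2$ then gives $m(v)\ge\nu/2-o(1)$. Thus $m(v)\in[c_1,c_2]\equiv[\nu/4,6]$. This includes the case $\delta=0$.

It follows that, for fixed $s$ and $n$ large,
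$$\min_{j=1,2}P_W(s+c_j\delta)\le P_{W_\delta}(s)\le\max_{j=1,2}P_W(s+c_j\delta). \tag{21}$$
For the upper bound, test in (20) the minimizer of $F_W(\min_j(s+c_j\delta),\cdot)$ and use monotonicity in the shift. The minimizer of $F_{W_\delta}(s,\cdot)$ then has value at most $\lambda$, so it too satisfies $m(v)\in[c_1,c_2]$. This gives the lower bound.

Now take $\delta>0$ large and apply Lemma 4 at $s=c_1\delta/2$ and at $s=c_2\delta$. All the required events hold together with probability at least $\frac12$. On their intersection, convexity and (21) give
$$\hat s(W_\delta)\le\frac{P_{W_\delta}(-c_1\delta/2)-P_{W_\delta}(0)}{c_1\delta/2}\le\frac{P_W(c_1\delta/2)-P_W(c_2\delta)}{c_1\delta/2}\le\frac C{\sqrt\delta}.$$
Likewise, either $\hat s(W_{-\delta})\ge1$, or
$$\hat s(W_{-\delta})\ge\frac{P_{W_{-\delta}}(1)-P_{W_{-\delta}}(2c_2\delta)}{2c_2\delta-1}\ge\frac{P_W(-c_1\delta/2)-P_W(c_2\delta)}{2c_2\delta}\ge c .$$
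So $\hat s(W_{-\delta})\ge2c_0$ for some $c_0>0$ independent of $\delta$. Fix $\delta$ so that $C/\sqrt\delta\le c_0$. Then
$$\mathbb P\big(\hat s(W_\delta)\le c_0\big)\ge\tfrac12,\qquad\mathbb P\big(\hat s(W_{-\delta})\ge2c_0\big)\ge\tfrac12 .$$

The $d$ rows of $W_{\pm\delta}$ are independent with law $\mathcal N(0,TT^T)$, where $T=T_{\pm\delta}$ and $\|T-I_n\|_F\le\delta/\sqrt n$. The relative entropy of the law $\mathbb Q$ of $W_{\pm\delta}$ with respect to the law $\mathbb P$ of $W$ is therefore
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac d2\big(\operatorname{Tr}TT^T-n-\log\det TT^T\big)\le C\delta^2 .$$
Every event $E$ satisfies $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Hence both $\{\hat s(W)\le c_0\}$ and $\{\hat s(W)\ge2c_0\}$ have probability bounded below by a positive constant. ∎

## Appendix A. Classical tools

**Theorem A.1** (Lasry and Lions, 1986; Attouch and Azé, 1993). *If $f:\mathbb R^p\to\mathbb R$ is $1$-Lipschitz and $t>0$, then*
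$$\phi(y)\equiv\sup_v\inf_u\Big[f(u)+\frac{\|u-v\|^2}{8t}-\frac{\|v-y\|^2}{4t}\Big]$$
*is $1$-Lipschitz, has a $\frac1{2t}$-Lipschitz gradient, and satisfies $|\phi-f|\le2t$.*

**Theorem A.2** (consequence of Burkholder, 1973, and Garsia, 1973). *Let $D,D_{-1},\dots,D_{-n}$ be integrable functions of $n$ independent variables, where $D_{-i}$ does not depend on the $i$-th variable. For $m\ge2$,*
$$\|D-\mathbb ED\|_{L^m}\le Cm^{3/2}\Big\|\Big(\sum_i(D-D_{-i})^2\Big)^{1/2}\Big\|_{L^m}.$$

Indeed, the Doob martingale of $D$ has increments $\mathbb E[D-D_{-i}|\mathcal F_i]-\mathbb E[D-D_{-i}|\mathcal F_{i-1}]$. One applies Burkholder's square function inequality, with constant $Cm$, then Jensen's inequality, and finally $\|\sum_i\mathbb E[Z_i|\mathcal G_i]\|_{L^s}\le s\|\sum_iZ_i\|_{L^s}$. The last inequality holds for $Z_i\ge0$, $s\ge1$ and any filtration $(\mathcal G_i)$.

**Theorem A.3** (Gordon, 1985; Thrampoulidis et al., 2015). *Let $Z\in\mathbb R^{p\times n}$, $g\in\mathbb R^p$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries. Let $S\subset\mathbb R^p$ and $T\subset\mathbb R^n$ be compact, and let $F$ be continuous on $S\times T$. Put*
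$$\mathcal L(y,a)=y^TZa+F(y,a),\qquad L(y,a)=\|y\|\xi^Ta-\|a\|g^Ty+F(y,a).$$
*Then, for all $s\in\mathbb R$,*
$$\mathbb P\big(\min_S\max_T\mathcal L\le s\big)\le2\,\mathbb P\big(\min_S\max_TL\le s\big),\qquad\mathbb P\big(\max_T\min_S\mathcal L\ge s\big)\le2\,\mathbb P\big(\max_T\min_SL\ge s\big).$$

No convexity is required. The second inequality is the first applied to $-\mathcal L$, with the two variables exchanged.
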